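\documentclass[12pt]{article}
\usepackage[textwidth=6in,top=1in,bottom=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lk}{\mathcal{L}_k}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bf Denoising Arbitrary Errorfully Observed Networks in Polynomial
Time without Matching Them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the corrupting channel model, the vertex pairs of an arbitrary graph are
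flipped at random and its labels are shuffled. Maximum likelihood undoes the
noise by graph matching, for which no efficient algorithm is known in this
generality. We show that the noise can be removed efficiently without finding
a matching. For every graph, every flip probability below $1/2$ and every
$\epsilon>0$, a semidefinite relaxation that is given the unlabeled graph
corrects all but an $\epsilon$ fraction of the vertex pairs in polynomial
time. If the graph is unknown and a fixed number of shuffled noisy copies is
observed, we attain in polynomial time, to within $\epsilon$, the minimax risk
of the problem with known labels. From a single copy, we perform to within
$\epsilon$ as well as an oracle that averages over the best distribution of
relabelings. In particular, every vertex-transitive graph can be denoised from
one noisy copy, with no knowledge of the graph or of its symmetries.
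\end{abstract}

\noindent{\it Keywords:} Corrupting channel, unlabeled networks,
sum-of-squares relaxation

\section{Introduction}

Networks are rarely observed exactly. Edges are missed or recorded by mistake,
and vertex labels may have been removed for privacy or may never have been
comparable across subjects. When a second version of the same network is
available, the usual remedy has two steps. The vertices are aligned by
\emph{graph matching}, and the aligned graphs are then compared or averaged to
remove the errors. The first step is the bottleneck, and the polynomial-time
guarantees known for it require the network to be random or structurally
simple. This paper shows that the second step can be carried out without the
first, whatever the network.

\subsection{The graph denoising problem}

\citet{aspl} introduced a distribution-free model for this situation. A fixed
graph $A$ on $n$ vertices passes through a channel that flips each vertex pair
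with probability $p<1/2$ and applies an unknown permutation $P$, which
produces a graph $B$. They showed that the maximum likelihood estimator (MLE)
of $P$ solves the graph matching problem, and that it is consistent when $A$
is sufficiently asymmetric. They left open what can be done in this model in
polynomial time.

We consider the estimation of $PAP^T$, that is, of the true edges among the
vertices of $B$. We call this the \emph{denoising problem}. Unlike $P$, this
target is identifiable for every $A$ \citep[compare][Remark~5]{aspl}. It also
remains meaningful when $A$ is unknown and only noisy copies are observed.

Efficient algorithms have so far reached this target through an estimate of
$P$, mostly for random $A$. For correlated Erd\H{o}s--R\'enyi graphs, the work
of \citet{bclss}, \citet{dmwx}, \citet{mrt} and \citet{mwxy} led to
polynomial-time matching at constant noise, and \citet{dingli} allow any
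constant correlation when the degrees are polynomial in $n$. There are related
results for inhomogeneous random graphs with vanishing noise \citep{dfw},
Lipschitz graphons \citep{zhang} and random geometric graphs \citep{hjll}.

For arbitrary $A$, the best method we know of is the additive approximation
scheme of \citet{afk}. It takes time $n^{O(\epsilon^{-2}\log n)}$ to come
within $\epsilon n^2$ of the optimal number of disagreements. \citet{dgnn}
recently made this polynomial for graphs of bounded VC dimension. They point
out that, in general, it is open whether isomorphic graphs can be
distinguished in polynomial time from graphs at edit distance $\epsilon n^2$.
Thus we cannot efficiently find an approximately correct permutation even when
$p=0$.

The situation is similar when $A$ is unknown. The Fr\'echet mean of unlabeled
networks \citep{klrwx} is defined by a search over permutations. \citet{jlk}
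recover the network efficiently from unlabeled samples when it is
Erd\H{o}s--R\'enyi and the noise vanishes at a polylogarithmic rate, and they
ask about inhomogeneous networks. With one sample, singular value thresholding
\citep{chatterjee} is effective when the mean matrix is close to low rank.

\subsection{Denoising by relaxed maximum likelihood}

We maximize the likelihood over a sum-of-squares relaxation of the set of
permutations \citep{lasserre,parrilo}. The solution is never rounded to a
permutation. It is used only to transport one adjacency matrix onto the vertex
set of another. At level $k$ this takes time $n^{O(k)}$, and it has three
consequences.
\begin{itemize}
\item[i.] Given $A$, the fraction of incorrectly estimated pairs is
$O\big(\log k/(k(1-2p)^2)\big)$, for every $A$ (Theorem~\ref{thm:known}).
\item[ii.] Given only shuffled samples of an unknown network, every edgewise
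procedure can be run with nearly the risk it would have with the true labels
(Theorem~\ref{thm:many}).
\item[iii.] Given one sample, hidden symmetries can be exploited nearly as
well as if they were known (Theorem~\ref{thm:one}).
\end{itemize}

All three follow from Theorem~\ref{thm:noise}, which says that the relaxation
cannot make any fixed matrix correlate with independent noise. The relaxation
may still behave very differently from the set of permutations, as it does in
the isomorphism lower bounds of \citet{owwz}. This is harmless for denoising.

Several ingredients come from earlier work. Bounding the risk of a convex
relaxation by its ability to fit noise is the approach of \citet{cj} and
\citet{bm}, and we use it in the offset form of \citet{lrs}. Convex
relaxations of the set of relabelings of a graph were studied by \citet{cpw}.
Estimating row sums from a sample of vertices comes from \citet{afk}, and
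conditioning inside a hierarchy is standard \citep{brs}. A bounded number of
guessed vertices is used to strengthen a spectral method by \citet{aks}, and
to start a matching algorithm by \citet{dingli}. Our fourth moment estimate is
of the kind used for the noncommutative Grothendieck inequality
\citep{haagerup,nrv}. The step that joins these is as follows. A bounded
sample cannot identify any vertex, but it confines the part of a relaxed
permutation that correlates with the noise to a sparse set of entries, and
sparse matrices have too few degrees of freedom to fit the noise.

Section~\ref{sec:relax} defines the model and the relaxation, and states the
noise bound. Section~\ref{sec:known} treats a known graph, and
Section~\ref{sec:unknown} an unknown one. Section~\ref{sec:disc} discusses
limitations. All proofs are in Appendix~\ref{sec:proofs}.

\section{A relaxation of maximum likelihood estimation}\label{sec:relax}

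\subsection{The corrupting channel}

We identify a graph on $[n]$ with its adjacency matrix, which is symmetric and
hollow (zero on the diagonal). For a permutation $\pi\in S_n$ and a matrix
$M$, let $(M^\pi)_{ij}=M_{\pi(i)\pi(j)}$. We write
$\ip{M}{H}=\sum_{i,j}M_{ij}H_{ij}$, and we use $\|\cdot\|_F$ for the Frobenius
norm, $\|\cdot\|$ for the operator norm and $\circ$ for the entrywise product.
For a symmetric hollow $\Lambda\in[0,1]^{n\times n}$, a
Bernoulli$(\Lambda)$ graph has independent edges with probabilities
$\Lambda_{ij}$.

\begin{definition}[\citealp{aspl}]
Let $A$ be a graph, $P$ a permutation matrix, and $\Psi\in[0,1]^{n\times n}$
symmetric and hollow. Flip each pair $\{i,j\}$ of $A$ independently with
probability $\Psi_{ij}$ to obtain $A'$, and set $B=PA'P^T$. We write
$B\sim\mathrm{C}(A,\Psi,P)$. If $\Psi_{ij}=p$ for all $i\neq j$, the channel
is \emph{uniform} and we write $B\sim\mathrm{C}(A,p,P)$.
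\end{definition}

\noindent Since $A$ is fixed, edges and non-edges may be given different flip
probabilities. When these are below $1/2$, maximum likelihood amounts to
minimizing $\|B-A^\pi\|_F^2$ over $\pi$.

\subsection{Pseudo-expectations over permutations}

Let $x_{ia}(\pi)=\one\{\pi(i)=a\}$. Let $\F_r$ be the space of real functions
on $S_n$ spanned by products of at most $r$ of the functions $x_{ia}$.

\begin{definition}
Let $k\ge2$ and $r=2k+2$. The set $\Lk$ of \emph{pseudo-expectations of level
$k$} consists of the linear maps $L:\F_{2r}\to\mathbb{R}$ such that $L[1]=1$
and $L[f^2]\ge0$ for all $f\in\F_r$. For $L\in\Lk$, define
\[
(M^L)_{ij}=L\big[M_{\pi(i)\pi(j)}\big],\qquad
\phi_L(i,j)=L[x_{ii}x_{jj}+x_{ij}x_{ji}]\quad(i\ne j).
\]
\end{definition}

Expectation under any probability distribution $\mu$ on $S_n$ belongs to
$\Lk$. In that case $M^\mu$ is an average of relabelings of $M$, and
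$\phi_\mu(i,j)$ is the probability that the pair $\{i,j\}$ is mapped to
itself.

Call a function of $\pi$ \emph{local} if it depends only on the restriction of
$\pi$ to some set of at most $r$ vertices. We will use the following standard
facts.

\begin{lemma}\label{lem:basic}
Let $L\in\Lk$.
\begin{itemize}
\item[a)] If $f\ge0$ is local, then $L[f]\ge0$.
\item[b)] If $u,w$ are vectors with entries in $\F_r$ and $H$ is a real
matrix, then
\[
|L[u^THw]|\le\|H\|\,L[u^Tu]^{1/2}L[w^Tw]^{1/2}.
\]
\item[c)] The substitutions $\pi\mapsto\pi^{-1}$ and
$\pi\mapsto\sigma\pi\sigma'$, with $\sigma,\sigma'\in S_n$, preserve $\Lk$.
\item[d)] Given a convex quadratic objective with rational coefficients of
polynomial size, an element of $\Lk$ within $1$ of the minimum can be found
deterministically in time $n^{O(k)}$.
\end{itemize}
\end{lemma}

\noindent Below, $\argmin$ denotes the approximate minimizer from part d).
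Throughout, $C$ denotes an absolute constant that may change between
occurrences, $n$ exceeds an absolute constant, and
\[
2\le k\le n^{1/6},\qquad \eta_k=\sqrt{(\log k)/k}.
\]

\subsection{The relaxation does not fit noise}

\begin{theorem}\label{thm:noise}
Let $Z$ be a symmetric hollow $n\times n$ matrix whose entries above the
diagonal are independent, centered and in $[-1,1]$. Let $M$ and $M'$ be
deterministic symmetric hollow matrices with entries in $[-1,1]$.
\begin{itemize}
\item[i.] For each $\gamma\in(0,1]$, with probability at least
$1-\exp(-n^{1/4})$,
\[
\sup_{L\in\Lk}L\Big[\ip{Z}{M^\pi-M'}-\gamma\|M^\pi-M'\|_F^2\Big]
\le\frac{Cn^2\log k}{\gamma k}.
\]
\item[ii.] Both $\e\sup_{L\in\Lk}|\ip{Z}{M^L}|$ and
$\e\sup_{L\in\Lk}|\ip{M}{Z^L}|$ are at most $C\eta_kn^2$.
\item[iii.] $\displaystyle
\e\sup_{L\in\Lk}\Big|\ip{Z}{Z^L}-\sum_{i\ne j}\e[Z_{ij}^2]\,\phi_L(i,j)\Big|
\le C\eta_kn^2$.
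\end{itemize}
\end{theorem}

The trivial bound on $\ip{Z}{M^L}$ is $n^2$. The spectral bound, which is
$\|Z\|$ times the nuclear norm of $M$, is also of order $n^2$ for a typical
sign matrix $M$. Part ii.\ improves on it by an arbitrarily large constant
factor at a level that depends on neither $n$ nor $M$. See
Appendix~\ref{sec:pfnoise} for the proof.

\section{Consistency of the relaxed estimator}\label{sec:known}

Given $A$ and an observed graph $B'$, define the \emph{relaxed MLE} by
\begin{equation}\label{eq:mle}
\hat L=\argmin_{L\in\Lk}L\big[\|B'-A^\pi\|_F^2\big],\qquad
\hat A_{ij}=\one\big\{(A^{\hat L})_{ij}>1/2\big\}.
\end{equation}
It does not use the flip probabilities. In the basic model $B'$ is the channel
output $B$, but we also allow $B$ to be edited by an adversary.

\begin{theorem}\label{thm:known}
Let $A$ be any graph, and let $B\sim\mathrm{C}(A,\Psi,P)$ with
$\tilde p=\max_{i,j}\Psi_{ij}<1/2$. With probability at least
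$1-\exp(-n^{1/4})$, simultaneously for all graphs $B'$, the estimator
\eqref{eq:mle} satisfies
\begin{equation}\label{eq:known}
\|\hat A-PAP^T\|_F^2\le\frac{Cn^2\log k}{k(1-2\tilde p)^2}
+\frac{8\|B'-B\|_F^2}{1-2\tilde p}.
\end{equation}
\end{theorem}

For fixed $\tilde p<1/2$ and $\epsilon>0$, a constant $k$ makes the first term
at most $\epsilon n^2$, so the running time is polynomial. The graph may be
random, pseudorandom or highly symmetric. The Borel--Cantelli lemma gives the
following consistency statement.

\begin{corollary}
Let $(A_n)$ be any sequence of graphs and
$B_n\sim\mathrm{C}(A_n,\Psi_n,P_n)$. If $2\le k_n\le n^{1/6}$ and
$(1-2\tilde p_n)/\eta_{k_n}\to\infty$, then the relaxed MLE of level $k_n$,
computed from $(A_n,B_n)$, satisfies
$n^{-2}\|\hat A_n-P_nA_nP_n^T\|_F^2\to0$ almost surely.
\end{corollary}

\begin{remark}
The consistency condition of \citet[Theorem~4]{aspl} bounds
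$\|A-A^\pi\|_F^2$ from below by a multiple of the number of vertices moved by
$\pi$. Suppose that such a bound holds for the relaxation, that is,
\[
L\big[\|A-A^\pi\|_F^2\big]\ge\Delta\sum_i\big(1-L[x_{ii}]\big)
\quad\text{for all }L\in\Lk.
\]
Match $i$ to $a$ whenever $\hat L[x_{ia}]>1/2$. The proof of
Theorem~\ref{thm:known} bounds $2\hat L[\|A^\pi-PAP^T\|_F^2]$ by the right
side of \eqref{eq:known}. By Lemma~\ref{lem:basic}c), the number of vertices
not correctly matched is therefore at most that quantity divided by $\Delta$.
So if a bounded level certifies $\Delta=\Omega(n)$, which is a property of $A$
alone, then at any constant noise level all but $\epsilon n$ vertices can be
matched in polynomial time.
\end{remark}

\section{Denoising an unknown graph}\label{sec:unknown}

\subsection{Several shuffled copies}

Let $B_1^\circ,\dots,B_N^\circ$ be independent Bernoulli$(\Lambda)$ graphs,
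where $\Lambda$ is arbitrary and unknown. We observe $B_1=B_1^\circ$ and
$B_t=(B_t^\circ)^{\sigma_t}$ for $t\ge2$, where the permutations $\sigma_t$
are fixed and unknown. Thus the vertices are named as in the first sample.
Repeated outputs of a corrupting channel with a common $A$ and $\Psi$ are a
special case.

Set $H_1=B_1$, and for $t\ge2$ set
\[
L_t=\argmin_{L\in\Lk}L\big[\|B_1-B_t^\pi\|_F^2\big],\qquad H_t=B_t^{L_t}.
\]
The entries of $H_t$ lie in $[0,1]$ by Lemma~\ref{lem:basic}a). Given the
data, draw $\tilde B_t\sim\text{Bernoulli}(H_t)$ independently for $t\le N$.
The graph $\tilde B_t$ need not be a relabeling of $B_t$. Nevertheless, it can
stand in for the correctly aligned sample $B_t^\circ$.

\begin{theorem}\label{thm:many}
For every $\Lambda$ and all deterministic functions
$\ell_{ij}:\{0,1\}^N\to[0,1]$,
\[
\Big|\,\e\sum_{i<j}\ell_{ij}\big(\tilde B_{1,ij},\dots,\tilde B_{N,ij}\big)
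-\e\sum_{i<j}\ell_{ij}\big(B^\circ_{1,ij},\dots,B^\circ_{N,ij}\big)\Big|
\le CN\eta_k^{1/2}n^2 .
\]
\end{theorem}

The functions $\ell_{ij}$ may depend on the unknown parameters. They can
therefore be the losses of any edgewise procedure, such as the squared error
of the sample mean as an estimator of $\Lambda_{ij}$.

For majority vote this gives the optimal risk. Let
\[
d(\hat A,A)=\min_{\pi\in S_n}\frac{\|\hat A-A^\pi\|_F^2}{n(n-1)},\qquad
\beta_N(p)=\p(X>N/2)+\tfrac12\p(X=N/2),
\]
where $X\sim\text{Binomial}(N,p)$.

\begin{corollary}\label{cor:minimax}
Let $B_t\sim\mathrm{C}(A,p,P_t)$, $t\le N$, be independent, with $p<1/2$.
\begin{itemize}
\item[a)] Let $\hat A$ be the entrywise majority of
$\tilde B_1,\dots,\tilde B_N$, with ties broken by fair coins. For all $A$ and
$P_1,\dots,P_N$,
\[
\e\,d(\hat A,A)\le\beta_N(p)+CN\eta_k^{1/2}.
\]
\item[b)] For every estimator $\hat A$, even one that knows $p$ and all the
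$P_t$, there is a graph $A$ with
\[
\e\,d(\hat A,A)\ge\beta_N(p)-\sqrt{(\log n)/(n-1)}.
\]
\end{itemize}
\end{corollary}

For fixed $N$, then, neither the loss of the labels nor the restriction to
polynomial time changes the infimum of the asymptotic worst-case risk. For
example, three shuffled copies with $p=0.1$ suffice to bring the error rate
arbitrarily close to $0.028$, whatever the graph.

\subsection{A single copy}

Automorphisms prevent the estimation of $P$, but they help with denoising,
since the pairs in one orbit are repeated measurements of one parameter. The
difficulty is that the noise destroys the automorphisms of the observed graph.

Let $B\sim\text{Bernoulli}(\Lambda)$ with $\Lambda$ unknown, and put
$v_{ij}=\Lambda_{ij}(1-\Lambda_{ij})$. Let $v\ge\max_{i,j}v_{ij}$ be a known
rational number. One may always take $v=1/4$. We minimize the $C_p$ criterion
of \citet{mallows} over the relaxation:
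\begin{equation}\label{eq:cp}
\hat L=\argmin_{L\in\Lk}\Big\{\|B^L-B\|_F^2+2v\sum_{i\ne j}\phi_L(i,j)\Big\},
\qquad\hat\Lambda=B^{\hat L}.
\end{equation}
The objective is convex in $L$, so this takes time $n^{O(k)}$.

\begin{theorem}\label{thm:one}
For every $\Lambda$ and every probability distribution $\mu$ on $S_n$,
\[
\e\|\hat\Lambda-\Lambda\|_F^2\le\e\|B^\mu-\Lambda\|_F^2
+2\sum_{i\ne j}(v-v_{ij})\,\phi_\mu(i,j)+C\eta_kn^2 .
\]
\end{theorem}

In the uniform channel with $v=p(1-p)$, the middle term vanishes. The
estimator then competes, with leading constant one, against every average of
relabelings of $B$, including averages over approximate symmetries chosen with
knowledge of $\Lambda$. Exact symmetries give the following.

\begin{corollary}\label{cor:sym}
Take $v=1/4$. Let $\omega$ be the number of orbits of the group
$\{\pi:\Lambda^\pi=\Lambda\}$ on unordered vertex pairs. Then
\[
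\e\|\hat\Lambda-\Lambda\|_F^2\le\omega+C\eta_kn^2 .
\]
In particular, let $A$ be any vertex-transitive graph and
$B\sim\mathrm{C}(A,p,P)$ with $p<1/2$. Then the graph
$\hat A_{ij}=\one\{\hat\Lambda_{ij}>1/2\}$, computed from $B$ alone, satisfies
\[
\e\|\hat A-PAP^T\|_F^2\le\frac{C\eta_kn^2}{(1-2p)^2}.
\]
\end{corollary}

The same estimator thus handles stochastic blockmodels with $o(n)$ blocks and
Cayley graphs of an unknown group with an unknown generating set. The latter
can be far from low rank. For instance, all nonzero eigenvalues of the $\pm1$
adjacency matrix of a Paley graph equal $\pm\sqrt n$. For $p$ near $1/2$ the
whole spectrum of the signal then lies well inside that of the noise, and
singular value thresholding does not recover it.

\section{Discussion}\label{sec:disc}

The corrupting channel model makes no assumption on the underlying graph, and
we have shown that efficient denoising needs none. The relaxed MLE may fail to
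be close to any permutation, but it cannot fit independent noise, and this is
all that denoising requires. One consequence concerns anonymization. Flipping
pairs with a constant probability and deleting the labels hides almost none of
the true adjacencies from an efficient adversary who knows the unlabeled
graph.

The results have three limitations. First, they do not produce a permutation
for every graph, so the question of \citet{aspl} about computing the MLE
itself is not settled here. A permutation with the guarantee \eqref{eq:known}
would solve the open problem of \citet{dgnn} mentioned in the introduction.
Second, the exponent of the running time grows with the accuracy and the noise
level. The programs are too large for practice, and we report no experiments.
Low-degree lower bounds for Erd\H{o}s--R\'enyi graphs \citep{ddl} suggest that
the cost must grow as $p\to1/2$, but we do not know whether the rate
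$(\log k)/k$ is optimal. Third, errors are measured against $n^2$, so for
fixed $k$ the bounds are informative only for dense graphs. Whether an
arbitrary sparse graph can be efficiently denoised after losing a constant
fraction of its edges remains open.

\appendix
\section{Proof of main results}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:basic}}

\begin{proof}
Every local function lies in $\F_r$. For a), write $f=(\sqrt f)^2$. For b),
note that $(f,g)\mapsto L[fg]$ is a positive semidefinite form on $\F_r$.
Expand $H$ in its singular value decomposition, and apply the Cauchy--Schwarz
inequality first to each term and then to the sum. For c), each substitution
permutes the functions $x_{ia}$.

For d), consider the $n^{O(k)}$ monomials of degree at most $2r$ in the
$x_{ia}$. Their Gram matrix under the uniform distribution on $S_n$ has
explicit entries, each equal to $0$ or to $(n-s)!/n!$ for some $s\le4r$.
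Gaussian elimination on this matrix yields monomial bases of $\F_r$ and
$\F_{2r}$ that contain the constant $1$, together with the expansion of every
monomial. Represent $L$ by its values on the nonconstant basis elements of
$\F_{2r}$. Then $\Lk$ is defined by one linear matrix inequality of bit size
$n^{O(k)}$.

Each monomial is a product of two $\{0,1\}$-valued local functions, so by a)
and b) all coordinates lie in $[-1,1]$. At the uniform distribution the matrix
in the inequality is rational and positive definite. Hence $\Lk$ contains a
known ball of radius $2^{-n^{O(k)}}$. The ellipsoid method \citep{gls} now
gives d).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noise}}\label{sec:pfnoise}

We use the following standard bound \citep[Corollary~4.4.8]{vershynin}. A
symmetric matrix $Y$ with independent centered entries in $[-1,1]$ on and
above the diagonal satisfies
\begin{equation}\label{eq:op}
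\p(\|Y\|>C\sqrt n)\le4e^{-n},\qquad\text{and hence}\qquad\e\|Y\|\le C\sqrt n .
\end{equation}
We write $\|U\|_4=\big(\tr[(UU^T)^2]\big)^{1/4}$ for the Schatten $4$-norm.

\begin{proof}[Proof of part i.]
Put
\[
\theta=\frac\gamma2,\qquad\tau=\frac{2\log k}{\theta k},\qquad
m=\Big\lceil\frac{3n^2}{k^4}\Big\rceil .
\]
Define the functions of $\pi$
\[
D=M^\pi-M',\qquad W_{ij}=Z_{ij}D_{ij}-\theta D_{ij}^2 .
\]
The matrix $W$ is symmetric. Since $|D_{ij}|\le2$ and $\theta\le1/2$, we have
$W_{ij}^2\le4D_{ij}^2$.

Split the spectral decomposition of $M$ as $M=M_1+M_2$, where $M_1$ collects
the eigenvalues of absolute value at most $k\sqrt n$. Writing
$M_2=\sum_q\lambda_qu_qu_q^T$ with unit vectors $u_q$, we have
\begin{equation}\label{eq:split}
\|M_1\|\le k\sqrt n,\qquad
\sum_q|\lambda_q|\le\frac{\|M\|_F^2}{k\sqrt n}\le\frac{n^{3/2}}{k}.
\end{equation}
Steps 1 and 2 establish two properties of $Z$ that do not involve $L$. Steps 3
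and 4 deduce the bound for all $L$.

\medskip\noindent\emph{Step 1: few assignments correlate with the noise on a
small set.}
For $R\subseteq[n]$ with $|R|\le k$ and a map $\alpha:R\to[n]$, put
$d_{ias}=M_{a\alpha(s)}-M'_{is}$ and
\[
K(R,\alpha)=\Big\{(i,a)\in[n]^2:\
\sum_{s\in R}\big(Z_{is}d_{ias}-\theta d_{ias}^2\big)>k\tau\Big\}.
\]
Fix $R$, $\alpha$ and $a$. Hoeffding's lemma gives
$\e\exp\{2\theta(Z_{is}d-\theta d^2)\}\le1$ for every real $d$. Hence, for
$i\notin R$,
\[
\p\big((i,a)\in K(R,\alpha)\big)\le e^{-2\theta k\tau}=k^{-4}.
\]
These events involve disjoint sets of entries of $Z$, so they are independent
over $i\notin R$. By Chernoff's bound, more than $2n/k^4$ of them occur with
probability at most $\exp(-n/(3k^4))\le\exp(-n^{1/3}/3)$.

There are at most $n(n^2+1)^k=\exp(O(n^{1/6}\log n))$ triples $(R,\alpha,a)$.
Also, at most $k\le n/k^4$ indices $i$ lie in $R$. So with probability at
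least $1-\frac12\exp(-n^{1/4})$,
\begin{equation}\label{eq:sparse}
|K(R,\alpha)|\le m\quad\text{for all $R$ and $\alpha$.}
\end{equation}

\medskip\noindent\emph{Step 2: sparse matrices cannot align $M_1$ with the
noise.}
We claim that with probability at least $1-2e^{-n}$, all real $n\times n$
matrices $U,V$ with at most $m$ nonzero entries each satisfy
\begin{equation}\label{eq:bilinear}
|\ip{Z}{UM_1V^T}|\le\frac{Cn^{3/2}\sqrt{\log k}}{k}\,\|U\|_4\|V\|_4 .
\end{equation}
If $\|U\|_4,\|V\|_4\le1$, then $\|UM_1V^T\|_F\le\|M_1\|$ by H\"older's
inequality for Schatten norms. For fixed such $U$ and $V$, Hoeffding's
inequality therefore gives
\[
\p\big(|\ip{Z}{UM_1V^T}|>t\|M_1\|\big)\le2e^{-t^2/4}.
\]
The matrices supported on a given set of $m$ positions form a space of
dimension $m$. Its unit ball for $\|\cdot\|_4$ has a $\frac14$-net, in the
same norm, with at most $9^m$ elements. The supremum of a bilinear form over
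two such balls is at most twice its largest absolute value on the two nets.

There are at most $(en^2/m)^m\le k^{4m}$ supports, and hence at most
$(9k^4)^{2m}$ pairs of net points. A union bound with $t=C\sqrt{m\log k}$
leaves a failure probability of at most $2e^{-m}\le2e^{-n}$. By
\eqref{eq:split}, this proves \eqref{eq:bilinear}.

From now on, fix $Z$ satisfying \eqref{eq:sparse}, \eqref{eq:bilinear} and
$\|Z\|,\|Z\circ M'\|\le C\sqrt n$. By \eqref{eq:op}, these hold together with
probability at least $1-\exp(-n^{1/4})$. Fix also any $L\in\Lk$.

\medskip\noindent\emph{Step 3: sampling.}
Draw $s_1,\dots,s_k,t_1,\dots,t_k$ independently and uniformly from $[n]$.
Denote the two samples by $S$ and $T$. Define the functions of $\pi$
\begin{align*}
g_i&=\frac1n\sum_jW_{ij},&\hat g_i&=\frac1k\sum_{l=1}^kW_{is_l},&
\chi_i&=\one\{\hat g_i>\tau\},\\
h_j&=\frac1n\sum_i\chi_iW_{ij},&
\hat h_j&=\frac1k\sum_{l=1}^k\chi_{t_l}W_{t_lj},&
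\psi_j&=\one\{\hat h_j>\tau\}.
\end{align*}
The functions $\hat g_i,\chi_i$ depend only on $\pi$ restricted to
$S\cup\{i\}$, and $\hat h_j,\psi_j$ only on $\pi$ restricted to
$S\cup T\cup\{j\}$. The functions $g_i,h_j$ are sums of local functions. So
all six lie in $\F_r$. We have the identity
\begin{equation}\label{eq:three}
\sum_{i,j}W_{ij}=n\sum_i(1-\chi_i)g_i+n\sum_j(1-\psi_j)h_j
+\sum_{i,j}\chi_iW_{ij}\psi_j .
\end{equation}

Consider the first sum. The local function $(1-\chi_i)\hat g_i$ is at most
$\tau$. Moreover $L[ff']\le cL[f^2]+L[f'^2]/(4c)$ for $f,f'\in\F_r$ and $c>0$.
Taking $f=g_i-\hat g_i$, $f'=1-\chi_i$ and $c=\theta k/8$, and using
Lemma~\ref{lem:basic}a), we get
\[
L[(1-\chi_i)g_i]\le\tau+\frac{2}{\theta k}
+\frac{\theta k}{8}L[(g_i-\hat g_i)^2].
\]
For every $\pi$, the formula for the variance of a sample mean gives
\[
\e_S(g_i-\hat g_i)^2=\frac1k\Big(\frac1n\sum_jW_{ij}^2-g_i^2\Big).
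\]
Apply $L$, and use $L[g_i^2]\ge0$ and $L[W_{ij}^2]\le4L[D_{ij}^2]$. This gives
$\e_SL[(g_i-\hat g_i)^2]\le\frac{4}{kn}\sum_jL[D_{ij}^2]$, and therefore
\begin{equation}\label{eq:first}
\e_SL\Big[n\sum_i(1-\chi_i)g_i\Big]
\le n^2\Big(\tau+\frac2{\theta k}\Big)+\frac\theta2L\big[\|D\|_F^2\big].
\end{equation}
For fixed $S$, the same argument applies to the second sum in
\eqref{eq:three}, with $T$ in place of $S$ and $\chi_iW_{ij}$ in place of
$W_{ij}$. It yields the same bound \eqref{eq:first}.

In the third sum, $\chi_iW_{ij}\psi_j\le\chi_iZ_{ij}D_{ij}\psi_j\le2$. These
functions depend on at most $2k+2=r$ values of $\pi$, so the inequalities are
preserved by $L$. The $2k$ sampled vertices fail to be distinct with
probability at most $2k^2/n$, and this case contributes at most
$4k^2n\le4n^2/k$ to the average.

Recall that $\sum_{i,j}W_{ij}=\ip ZD-\theta\|D\|_F^2$ and $2\theta=\gamma$.
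Applying $L$ to \eqref{eq:three} and averaging over $S$ and $T$, we obtain
\begin{equation}\label{eq:reduce}
L\big[\ip ZD-\gamma\|D\|_F^2\big]\le\frac{Cn^2\log k}{\gamma k}
+\max_{S,T}\Big|L\Big[\sum_{i,j}\chi_iZ_{ij}D_{ij}\psi_j\Big]\Big|,
\end{equation}
where the maximum is over samples consisting of $2k$ distinct vertices.

\medskip\noindent\emph{Step 4: the remaining term.}
Fix such $S$ and $T$, and substitute $D=M_1^\pi+M_2^\pi-M'$ in the last term
of \eqref{eq:reduce}. By Lemma~\ref{lem:basic}b), the contribution of $M'$ is
at most $n\|Z\circ M'\|\le Cn^{3/2}$ in absolute value.

For $M_2$, apply Lemma~\ref{lem:basic}b) to the vectors
$(\chi_iu_q(\pi(i)))_i$ and $(\psi_ju_q(\pi(j)))_j$. By
Lemma~\ref{lem:basic}a),
\[
L\Big[\sum_i\chi_i^2u_q(\pi(i))^2\Big]\le L\Big[\sum_iu_q(\pi(i))^2\Big]=1,
\]
and the same holds with $\psi$. By \eqref{eq:split}, the contribution of $M_2$
is at most $\|Z\|\sum_q|\lambda_q|\le Cn^2/k$ in absolute value.

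For $M_1$, let $\alpha$ range over the injections $S\cup T\to[n]$, and let
$\one_\alpha$ be the indicator that $\pi$ extends $\alpha$. The numbers
$p_\alpha=L[\one_\alpha]$ are nonnegative and sum to one. Set
\[
I_\alpha=K(S,\alpha|_S),\qquad
T_\alpha=\{t\in T:(t,\alpha(t))\in I_\alpha\},\qquad
J_\alpha=K(T_\alpha,\alpha|_{T_\alpha}).
\]
If $\pi$ extends $\alpha$, then $\chi_i=\one\{(i,\pi(i))\in I_\alpha\}$ and
$\psi_j=\one\{(j,\pi(j))\in J_\alpha\}$. Although $T_\alpha$ depends on $Z$,
the bound \eqref{eq:sparse} holds for all $R$, so
$|I_\alpha|,|J_\alpha|\le m$. The contribution of $M_1$ equals
\begin{equation}\label{eq:alpha}
\sum_\alpha\ \sum_{(i,a)\in I_\alpha}\ \sum_{(j,b)\in J_\alpha}
Z_{ij}(M_1)_{ab}\,L[\one_\alpha x_{ia}x_{jb}].
\end{equation}

By Lemma~\ref{lem:basic}a), $0\le L[\one_\alpha x_{ia}x_{jb}]\le p_\alpha$, so
we may restrict attention to $\alpha$ with $p_\alpha>0$. As
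$\one_\alpha x_{ia}\in\F_r$ and $\one_\alpha^2=\one_\alpha$, the array
$L[\one_\alpha x_{ia}x_{jb}]$, indexed by $(i,a)$ and $(j,b)$, is positive
semidefinite. Hence there is an $n\times n$ matrix $G$ with centered, jointly
Gaussian entries such that
\[
\e_G[G_{ia}G_{jb}]=L[\one_\alpha x_{ia}x_{jb}]/p_\alpha .
\]
Obtain $U$ from $G$ by setting the entries outside $I_\alpha$ to zero, and $V$
by setting those outside $J_\alpha$ to zero. The $\alpha$th term of
\eqref{eq:alpha} is then $p_\alpha\,\e_G\ip{Z}{UM_1V^T}$.

On $S_n$ we have $x_{ia}x_{ja}=0$ for $i\ne j$, and $\sum_ax_{ia}=1$. It
follows that $\e_G[UU^T]$ is diagonal with entries in $[0,1]$. Exchanging rows
and columns shows the same for $\e_G[U^TU]$. Write $U=\sum_q\xi_qU_q$, with
independent standard normal $\xi_q$ and deterministic $U_q$. Then
\begin{align*}
\e_G\|U\|_4^4
&=\sum_{q,q'}\Big(\tr[U_qU_q^TU_{q'}U_{q'}^T]+\|U_qU_{q'}^T\|_F^2
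+\tr[(U_qU_{q'}^T)^2]\Big)\\
&\le\tr\big[(\e_G[UU^T])^2\big]+2\tr\big[(\e_G[U^TU])^2\big]\le3n,
\end{align*}
where we used $\tr[H^2]\le\|H\|_F^2$. The same bound holds for $V$, so
$\e_G[\|U\|_4\|V\|_4]\le\sqrt{3n}$ by H\"older's inequality.

Every realization of $U$ and $V$ has at most $m$ nonzero entries. By
\eqref{eq:bilinear}, the absolute value of \eqref{eq:alpha} is therefore at
most $Cn^2\sqrt{\log k}/k$. Adding the three contributions and substituting in
\eqref{eq:reduce} proves part i.
\end{proof}

\begin{proof}[Proof of part ii.]
Apply part i.\ to $Z$ and to $-Z$, with $M'=0$ and $\gamma=\eta_k$. Since
$\|M^\pi\|_F^2=\|M\|_F^2\le n^2$, we get
$\sup_L|\ip{Z}{M^L}|\le C\eta_kn^2$ outside an event of probability
$2\exp(-n^{1/4})\le C\eta_k$. On that event the supremum is at most $n^2$.
This proves the first bound. The second follows from
$\ip{M}{Z^\pi}=\ip{Z}{M^{\pi^{-1}}}$ and Lemma~\ref{lem:basic}c).
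\end{proof}

\begin{proof}[Proof of part iii.]
We use the usual decoupling argument. Color each unordered pair red or blue by
independent fair coins, and split $Z=Z_{\rm r}+Z_{\rm b}$ accordingly. For
every $\pi$,
\[
\ip{Z}{Z^\pi}=4\,\e_{\rm col}\ip{Z_{\rm r}}{Z_{\rm b}^\pi}
+\sum_{i\ne j}Z_{ij}^2(x_{ii}x_{jj}+x_{ij}x_{ji}).
\]
Given the coloring, $Z_{\rm r}$ and $Z_{\rm b}$ are independent. Conditioning
also on $Z_{\rm b}$ and applying part ii.\ gives
$\e\sup_L|\ip{Z_{\rm r}}{Z_{\rm b}^L}|\le C\eta_kn^2$.

Now let $Y_{ij}=Z_{ij}^2-\e[Z_{ij}^2]$. By Lemma~\ref{lem:basic}a) and b),
\[
\Big|\sum_{i\ne j}Y_{ij}\phi_L(i,j)\Big|
\le\|Y\|\sum_iL[x_{ii}]+\sum_{i,j}L[x_{ij}]\le n\|Y\|+n .
\]
By \eqref{eq:op}, the right side has expectation at most
$Cn^{3/2}\le C\eta_kn^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:known}}

\begin{proof}
Let $A^*=PAP^T$, $\rho=1-2\tilde p$, $Z=B-\e B$ and $D=A^\pi-A^*$. The point
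mass at the true permutation belongs to $\Lk$, so
\[
1\ge\hat L\big[\|B'-A^\pi\|_F^2\big]-\|B'-A^*\|_F^2
=\hat L\big[\|D\|_F^2-2\ip{B'-A^*}{D}\big].
\]
Write $B'-A^*=(B'-B)+Z+(\e B-A^*)$. Since $D_{ij}\in\{-1,0,1\}$, we have the
local inequalities
\[
(B'-B)_{ij}D_{ij}\le(B'-B)_{ij}^2,\qquad
(\e B-A^*)_{ij}D_{ij}\le\tilde pD_{ij}^2 .
\]
By Lemma~\ref{lem:basic}a),
\[
\rho\,\hat L\big[\|D\|_F^2\big]\le1+2\|B'-B\|_F^2+2\hat L[\ip ZD].
\]
Apply Theorem~\ref{thm:noise} part i.\ with $M=A$, $M'=A^*$ and
$\gamma=\rho/4$. Its event does not depend on $B'$, and on that event
\[
\frac\rho2\,\hat L\big[\|D\|_F^2\big]
\le2\|B'-B\|_F^2+\frac{Cn^2\log k}{\rho k}.
\]
Finally, $\hat L[D_{ij}^2]=|(A^{\hat L})_{ij}-A^*_{ij}|$, which is at least
$1/2$ whenever $\hat A_{ij}\ne A^*_{ij}$. Hence
$\|\hat A-A^*\|_F^2\le2\hat L[\|D\|_F^2]$, and \eqref{eq:known} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:many}}

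\begin{proof}
We use only that $L_t$ is within $1$ of optimal and is a function of
$(B_1,B_t)$. By Lemma~\ref{lem:basic}c), we may therefore absorb $\sigma_t$
into $L_t$ and assume that $B_t=B_t^\circ=\Lambda+Z_t$, with $Z_t$ centered.

Let $t\ge2$. As $\|B_t^\pi\|_F$ does not depend on $\pi$, comparison with the
identity permutation gives $\ip{B_1}{B_t^{L_t}}\ge\ip{B_1}{B_t}-1$. For every
$L$,
\[
\ip{B_1}{B_t^L}-\ip{\Lambda}{\Lambda^L}=\ip{Z_1}{B_t^L}+\ip{\Lambda}{Z_t^L}.
\]
Apply Theorem~\ref{thm:noise} part ii.\ to both terms, conditioning on $B_t$
for the first. This gives
$\e\ip{\Lambda}{\Lambda-\Lambda^{L_t}}\le C\eta_kn^2$.

Since $L[f]^2\le L[f^2]$, we have $\|\Lambda^L\|_F\le\|\Lambda\|_F$, and so
$\|\Lambda^L-\Lambda\|_F^2\le2\ip{\Lambda}{\Lambda-\Lambda^L}$. Therefore
\begin{equation}\label{eq:bias}
\e\|\Lambda^{L_t}-\Lambda\|_F\le C\eta_k^{1/2}n .
\end{equation}

We now replace the samples one at a time, as in Lindeberg's method. Extend
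each $\ell_{ij}$ multilinearly to $[0,1]^N$, and for $0\le t\le N$ let
\[
F_t=\sum_{i<j}\ell_{ij}\big(H_{1,ij},\dots,H_{t,ij},
\Lambda_{ij},\dots,\Lambda_{ij}\big).
\]
The two expectations in the theorem are $\e F_N$ and $F_0$. By multilinearity,
\[
F_t-F_{t-1}=\tfrac12\ip{\Gamma_t}{H_t-\Lambda},
\]
where $\Gamma_t$ is the symmetric hollow matrix of partial derivatives of the
$\ell_{ij}$ in their $t$th argument. Its entries lie in $[-1,1]$. It is a
function of $B_1,\dots,B_{t-1}$, and hence is independent of $Z_t$.

For $t=1$ the increment has mean zero. For $t\ge2$,
\[
|\ip{\Gamma_t}{H_t-\Lambda}|\le n\|\Lambda^{L_t}-\Lambda\|_F
+\sup_{L\in\Lk}|\ip{\Gamma_t}{Z_t^L}|.
\]
By \eqref{eq:bias} and Theorem~\ref{thm:noise} part ii., applied conditionally
on $\Gamma_t$, this has expectation at most $C\eta_k^{1/2}n^2$. Summing over
$t$ completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:minimax}}

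\begin{proof}
For a), relabel $A$ so that $P_1$ is the identity. Let $\ell_{ij}(b)$ be the
probability, over the tie-breaking coin, that the majority of $b\in\{0,1\}^N$
differs from $A_{ij}$. With correctly aligned samples its mean is
$\beta_N(p)$. Now apply Theorem~\ref{thm:many} and divide by $\binom n2$.

For b), draw $A$ uniformly from all graphs on $[n]$. Condition on the aligned
samples and on any randomness of the estimator. The entries $A_{ij}$, $i<j$,
are then independent. Let $b_{ij}$ be the smaller of the two posterior
probabilities for $A_{ij}$. Majority vote is the Bayes rule, so
$\e b_{ij}=\beta_N(p)$.

For each $\pi$, the number of pairs on which $\hat A$ and $A^\pi$ differ is a
sum of $\binom n2$ independent indicators with mean at least
$\sum_{i<j}b_{ij}$. By Hoeffding's lemma and the maximal inequality for
sub-Gaussian variables, the minimum of these $n!$ sums has conditional
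expectation at least
\[
\sum_{i<j}b_{ij}-\sqrt{\tfrac12\tbinom n2\log n!}\,.
\]
Take expectations, divide by $\binom n2$, and use $\log n!\le n\log n$. The
claimed bound holds on average over $A$, and hence for some $A$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}

\begin{proof}
Let $Z=B-\Lambda$, so that $\e[Z_{ij}^2]=v_{ij}$, and define
\[
\zeta=\sup_{L\in\Lk}\Big|\ip{Z}{B^L}-\sum_{i\ne j}v_{ij}\phi_L(i,j)\Big|.
\]
Since $B^L=\Lambda^L+Z^L$, parts ii.\ and iii.\ of Theorem~\ref{thm:noise}
give $\e\zeta\le C\eta_kn^2$. For every $L$,
\[
\|B^L-\Lambda\|_F^2=\|B^L-B\|_F^2+2\ip{Z}{B^L}+c,\qquad
c=\|Z\|_F^2-2\ip ZB,
\]
and $c$ does not depend on $L$. Let $Q(L)$ be the objective in \eqref{eq:cp},
and put
\[
E(L)=\|B^L-\Lambda\|_F^2+2\sum_{i\ne j}(v-v_{ij})\phi_L(i,j).
\]
Then $|E(L)-Q(L)-c|\le2\zeta$ for all $L$. As $Q(\hat L)\le Q(\mu)+1$, it
follows that $E(\hat L)\le E(\mu)+4\zeta+1$. Finally, $\phi_{\hat L}\ge0$ and
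$v\ge v_{ij}$ give $\|\hat\Lambda-\Lambda\|_F^2\le E(\hat L)$. Take
expectations.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sym}}

\begin{proof}
Let $\mu$ be uniform on $\{\pi:\Lambda^\pi=\Lambda\}$. On an orbit $O$ of
unordered pairs, $v_{ij}$ takes a constant value $v_O$, the matrix $B^\mu$
equals the mean of $B$ over $O$, and $\phi_\mu=1/|O|$. The first two terms in
the bound of Theorem~\ref{thm:one} therefore sum to
\[
2\sum_Ov_O+4\sum_O\big(\tfrac14-v_O\big)\le\omega .
\]

In the uniform channel, $\Lambda_{ij}=p+(1-2p)(PAP^T)_{ij}$ for $i\ne j$. If
$A$ is vertex-transitive, every orbit contains a pair incident to vertex $1$,
so $\omega\le n-1$. Each entry at which $\hat A$ is wrong has
$|\hat\Lambda_{ij}-\Lambda_{ij}|\ge(1-2p)/2$, which gives the second claim.
\end{proof}

\end{document}
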